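# Distributed Linear Parameter Estimation: The Quasi-Polynomial Cost of Learning the Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper studies how long the adaptive distributed linear estimator of Kar, Moura and Poor takes to become efficient. In this scheme the agents learn the global Grammian by consensus while already using it in their innovation gains. The learning is known to cost nothing in asymptotic covariance. We consider fixed networks of $N$ agents with known local noise covariances and polynomially conditioned sensing models. It is shown that the worst-case time to come within a factor two of the centralized mean squared error is $N^{\Theta(\log N)}$, and that the worst-case peak error has the same order, although the Grammian is learned in polynomial time. The lower bound holds on trees of maximum degree four, with $O(\log N)$ parameters and nearly isotropic global information. The error growth also occurs when the covariances are learned from sufficiently precise sensors. The matching upper bound rests on an entropy inequality for heat kernels that needs no assumption on the geometry of the network.

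## 1. Introduction

### 1.1. Background and Motivation

Consensus+innovations procedures [2] allow a network to estimate a parameter that no agent can identify alone. With suitable matrix gains, every agent attains the asymptotic covariance of the best linear centralized estimator [3]. These gains depend on the global sensing model. The adaptive distributed linear estimator, $\mathcal{ADLE}$, of Kar, Moura and Poor [1] removes the need to know this model. Each agent tracks the global Grammian through a second consensus recursion and uses the inverse of its current approximation in the gain. The scheme is asymptotically efficient, and the principle extends to exponential families [4].

Until the Grammians agree, however, the agents correct their estimates in different metrics and then average the results with scalar weights. The analysis in [1] passes over this period by Egorov's theorem. In this paper we ask how much damage can be done during it, and how long the repair takes.

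The Grammians agree after polynomially many steps, which suggests a polynomial answer. Multiplying the norms of the individual updates gives only an exponential bound. We show that the answer is $N^{\Theta(\log N)}$, both for the peak error and for the time to efficiency.

To our knowledge, no finite-time bounds for $\mathcal{ADLE}$ have appeared. Transients of diffusion algorithms with scalar gains are analyzed in [6]. For distributed stochastic gradient descent, Pu, Olshevsky and Paschalidis [7] obtained a sharp transient time, polynomial in $N$ and the inverse spectral gap. Simões and Xavier [5] observed in simulations that a consensus+innovations estimator can lag the centralized one by orders of magnitude. Disagreement among adaptive step sizes is known to harm decentralized optimization, and consensus on the step sizes has been proposed as a remedy [9]. In our setting that remedy is already in place. For comparison, we also verify that the information-form estimator of Xiao, Boyd and Lall [8] has a polynomial transient with the same weights and message size. The loss therefore comes from the way $\mathcal{ADLE}$ combines estimates.

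The lower bound uses the following mechanism. An agent that knows one coordinate well and another poorly may explain a small residual in the first by a large correction of the second. Consensus forwards the correction at face value to a distant agent, which repeats the process with a third coordinate. We chain $\Theta(\log N)$ such stages, each with polynomial gain. A reflection symmetry makes the error recursion a positive linear system, which rules out cancellation.

For the upper bound we show that a local Grammian cannot grow at a relative rate above $O((\log N)/t)$ during the learning period. This follows from a discrete relative of Hamilton's heat kernel estimates [10] and of the energy–transport inequality for Schrödinger bridges [11]. Controlling a time derivative by the entropy of a bridge is an idea from the latter literature. Entropies of conditioned discrete walks are also used by Sağlam [12]. We prove the version that we need.

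Section 2 formulates the problem and Section 3 states the main results. Section 4 presents estimates valid on all networks, and Section 5 constructs the amplifying network. The main results are proved in Section 6, and Section 7 concludes the paper.

### 1.2. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\preceq$ for the semidefinite order. Between matrices, $\le$ is entrywise, and an added scalar is added to every entry. Logarithms are natural and $0\log0=0$. The letters $c,C$ denote positive constants that depend only on the exponents $\tau,\kappa,\rho$ in **(A.1)** below and may change between occurrences.

The network is a simple undirected graph on $N\ge2$ agents, with neighborhoods $\Omega_n$, maximum degree $d_{\max}$ and Laplacian $L$. Put $\lambda=\lambda_2(L)$. We use the standard bound $\lambda\ge N^{-2}$ for connected graphs.

## 2. Problem Formulation

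### 2.1. System Model and Preliminaries

At times $t=0,1,\dots$, agent $n$ observes
$$y_n(t)=H_n\theta^*+\zeta_n(t),\qquad \theta^*\in\mathbb R^M .$$
The stacked noise is i.i.d. in time with mean zero. It is uncorrelated across agents, and $\zeta_n(t)$ has covariance $R_n\succ0$. Put
$$J_n=H_n^TR_n^{-1}H_n,\qquad \Sigma_c=\sum_nJ_n,\qquad \overline\Sigma_c=\Sigma_c/N,\qquad v=\operatorname{tr}\Sigma_c^{-1}.$$
After $t$ rounds, the best linear unbiased centralized estimator has mean squared error $v/t$.

### 2.2. Algorithm $\mathcal{ADLE}$ and Its Transient

Let $G_n(0)=0$ and $\widehat G_n(t)=G_n(t)+\gamma_tI$. The recursions of [1] are as follows.

**Estimate update:**
$$x_n(t+1)=x_n(t)-\beta_t\sum_{l\in\Omega_n}\big(x_n(t)-x_l(t)\big)+\alpha_t\widehat G_n(t)^{-1}H_n^T\widehat R_n(t)^{-1}\big(y_n(t)-H_nx_n(t)\big).$$

**Gain update:**
$$G_n(t+1)=G_n(t)-\beta_t\sum_{l\in\Omega_n}\big(G_n(t)-G_l(t)\big)+\alpha_t\big(H_n^T\widehat R_n(t)^{-1}H_n-G_n(t)\big).$$

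In the *fully adaptive* version, $\widehat R_n(t)=Q_n(t)+\gamma_tI$, where $Q_n(t)$ is the sample covariance of the agent's past observations and $Q_n(0)=0$. In the *calibrated* version, each agent knows its own noise covariance and $\widehat R_n(t)=R_n$. This version isolates the distributed part of the learning.

**(A.1)** *For fixed $\tau\in(0,1)$, $\kappa>0$ and $\rho\ge0$,*
$$\alpha_t=\frac1{t+1},\qquad \beta_t=\frac b{(t+1)^\tau},\qquad \gamma_t=\frac1{(t+1)^\kappa},\qquad b=\frac1{32N^\rho}.$$

**(A.2)** *The graph is fixed and connected, and $b\,d_{\max}\le1/8$.*

**(A.3)** *We have $M\le N$, $J_n\preceq I$ and $\Sigma_c\succeq I/N$. The initial estimates are deterministic, with $\|x_n(0)-\theta^*\|\le1$.*

**Remark 2.1.** The choice $\rho=1$ admits every connected graph, while $\rho=0$ gives weights independent of $N$. For bounded noise and $\tau<1/2$, the efficiency theorem of [1] applies to these weights. Assumption **(A.3)** excludes long transients caused merely by a remote initial estimate or a nearly unobservable model.

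Define $\mathcal E(t)=\max_n\mathbb E\|x_n(t)-\theta^*\|^2$ and
$$\mathcal E_{\max}=\sup_{t\ge0}\mathcal E(t),\qquad T_{\rm eff}=\inf\{T\ge1:\ \mathcal E(t)\le2v/t\ \text{ for all }t\ge T\}.$$

## 3. Main Results

The first result shows that a unit initial error can grow faster than any power of $N$ and remain that large for a superpolynomial time. Write $x_{\rm avg}=N^{-1}\sum_nx_n$.

**Theorem 3.1.** *Let **(A.1)** hold with $\rho>0$ or $\kappa\ge42$. For every sufficiently large $N$ there are a tree with $d_{\max}=4$, matrices $H_n$, and a common initial estimate that satisfy **(A.2)**–**(A.3)** with $R_n=I$ and have the following properties. The dimension satisfies $M\le\log N$, the condition number of $\Sigma_c$ is at most $2$, and:*

*(i) The calibrated $\mathcal{ADLE}$ satisfies*
$$\|\mathbb E\,x_{\rm avg}(t)-\theta^*\|\ge N^{c\log N}\qquad\text{for all }N^C\le t\le N^{c\log N}.$$

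*(ii) There is $\delta_N>0$ such that, if the noise is replaced by any noise with $\|\zeta_n(t)\|\le\delta_N$, the fully adaptive $\mathcal{ADLE}$ satisfies $\|x_{\rm avg}(t)-\theta^*\|\ge N^{c\log N}$ at the same times, on every sample path.*

The second result shows that no network or model makes the calibrated estimator worse than this.

**Theorem 3.2.** *Under **(A.1)**–**(A.3)**, the calibrated $\mathcal{ADLE}$ satisfies*
$$\mathcal E_{\max}\le N^{C\log N},\qquad T_{\rm eff}\le N^{C\log N}.$$

Since $\mathcal E(t)\ge\|\mathbb E\,x_{\rm avg}(t)-\theta^*\|^2$ and $v\le N^2$, the two theorems combine as follows.

**Corollary 3.3.** *If $\rho>0$ or $\kappa\ge42$, the suprema of $\mathcal E_{\max}$ and of $T_{\rm eff}$ for the calibrated $\mathcal{ADLE}$, over all instances satisfying **(A.1)**–**(A.3)**, are both $N^{\Theta(\log N)}$.*

For comparison, consider the estimator of [8] with the present weights. The agents keep the calibrated gain update and, in place of $x_n$, exchange a vector $\mathbf s_n$ with $\mathbf s_n(0)=0$ and
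$$\mathbf s_n(t+1)=\mathbf s_n(t)-\beta_t\sum_{l\in\Omega_n}\big(\mathbf s_n(t)-\mathbf s_l(t)\big)+\alpha_t\big(H_n^TR_n^{-1}y_n(t)-\mathbf s_n(t)\big).$$

**Proposition 3.4.** *Under **(A.1)**–**(A.3)**, for $t\ge CN^{(4+\rho)/(1-\tau)}$, the estimate $G_n(t)^{-1}\mathbf s_n(t)$ is well defined, unbiased, and has covariance at most $2\Sigma_c^{-1}/t$.*

## 4. Some Approximation Results

The lemmas of this section are proved in Appendix A. Let $W_t=I-\beta_tL$ and $\omega_t=(t+1)^\nu$, where $\nu\in\{0,\kappa\}$. Consider the deterministic system
$$G_n(t+1)=\sum_lW_t(n,l)G_l(t)+\alpha_t\big(\omega_tJ_n-G_n(t)\big),\qquad G_n(0)=0,\tag{4.1}$$
$$z(t+1)=A_tz(t),\qquad (A_tz)_n=\sum_lW_t(n,l)z_l-\alpha_t\omega_t\widehat G_n(t)^{-1}J_nz_n .\tag{4.2}$$
For $\nu=0$ it governs the mean error of the calibrated $\mathcal{ADLE}$. For $\nu=\kappa$ and $J_n=H_n^TH_n$ it governs the error of the fully adaptive $\mathcal{ADLE}$ on noiseless data, since then $Q_n(t)=0$.

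Put $\beta_r'=\beta_r(r+1)/r$ for $r\ge1$. This sequence is decreasing. Multiplying (4.1) by $t+1$ and iterating gives, for $t\ge1$,
$$G_n(t)=\sum_l\Pi_t(n,l)J_l,\qquad \Pi_t=\frac1t\sum_{s=1}^ts^\nu P_{s,t},\qquad P_{s,t}=\prod_{r=s}^{t-1}(I-\beta'_rL).\tag{4.3}$$
The factors of $P_{s,t}$ commute. By **(A.2)** they are symmetric, stochastic and positive semidefinite, with diagonal entries at least $3/4$. In particular,
$$\|P_{s,t}-N^{-1}\mathbf 1\mathbf 1^T\|\le(1-\lambda\beta_t)^{t-s}.\tag{4.4}$$
Before the network mixes we need control of the small entries of $P_{s,t}$, which (4.4) does not provide.

**Lemma 4.1.** *Let $W$ be a symmetric stochastic matrix with diagonal entries at least $1/2$. For all $x,y$ and $m\ge1$,*
$$m\,\big|W^m(x,y)-W^{m-1}(x,y)\big|\le4\,W^m(x,y)\log\frac1{W^m(x,y)} .$$

This limits how abruptly information can reach an agent.

**Lemma 4.2.** *Let $\nu=0$, $k\ge1$ and $t\ge64k$. For every $n$,*
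$$\sum_lW_t(n,l)G_l(t)\preceq\Big(1+\frac{68k}t\Big)G_n(t)+2Ne^{-k}I .$$

The next lemma converts such a bound into a bound on error growth. Define $\|z\|_t^2=\sum_nz_n^T\widehat G_n(t)z_n$.

**Lemma 4.3.** *Let $\nu=0$, $t\ge1$ and $\eta\ge0$. If $\sum_lW_t(n,l)\widehat G_l(t)\preceq(1+\eta)\widehat G_n(t)$ for all $n$, then $\|A_tz\|_{t+1}\le(1+\eta)\|z\|_t$ for all $z$.*

## 5. An Error Amplifying Network

Throughout this section the hypotheses of Theorem 3.1 hold and $N$ is large. Let $\delta=\min\{1/5,\kappa\rho/42\}$ if $\rho>0$, and $\delta=1/5$ otherwise. Put
$$q=\lfloor N^\delta\rfloor,\qquad \varepsilon=q^{-21},\qquad m=\Big\lfloor\frac{\log q}{\log400}\Big\rfloor,\qquad d_j=400^jq\quad(1\le j<m).$$
Thus $q\le d_j\le q^2$.

**The graph.** Take a path $1,\dots,N-2m$, called the backbone. Let $a_1=1$ and $a_{j+1}=a_j+d_j$. For $1\le j\le m$, attach two leaves $\ell_j^+,\ell_j^-$ to $a_j$.

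**The model.** The parameter has coordinates $0,1,\dots,2m$. Let $h\in(0,1/4]$ be a constant, fixed in the proof of Lemma 5.2. Every $J_n$ has entries $(0,0)$ and $(2m,2m)$ equal to $4h/N$. At the leaf $\ell_j^\pm$, the block of $J_n$ on coordinates $2j-2,2j-1,2j$ is
$$h\begin{pmatrix}2p_j^2&\mp p_j&0\\ \mp p_j&2&\mp\varepsilon_j\\0&\mp\varepsilon_j&2\varepsilon_j^2\end{pmatrix}.$$
Here $p_j=1$ for $j>1$, $\varepsilon_j=\varepsilon$ for $j<m$, and $p_1=\varepsilon_m=\sqrt{2/N}$, so the two prescriptions agree. All other entries vanish. Take $H_n=J_n^{1/2}$, and let every initial error $z_n(0)$ be the unit vector in coordinate $0$.

Each block is a diagonal rescaling of a tridiagonal matrix with eigenvalues $2$ and $2\pm\sqrt2$. Hence
$$\tfrac14\operatorname{diag}J_n\preceq J_n\preceq4hI.\tag{5.1}$$
The sum $J_{\ell_j^+}+J_{\ell_j^-}$ is diagonal, and $\Sigma_c$ is diagonal with entries $4h$ or $4h(1+\varepsilon^2)$. This verifies **(A.2)**–**(A.3)** and the structural claims of Theorem 3.1.

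**The clock.** Put $u_t=t\beta_t$ and $B(t)=\sum_{r<t}\beta_r$. Both increase, and $u_t\le B(t)\le Cu_t$. Let $t_1$ be the first time with $u_t\ge q$. Then $q/b\le t_1\le N^C$ and $B(t_1)\le Cq$. The choice of $\delta$ gives
$$\gamma_t\le\varepsilon^2,\qquad \alpha_t\le\beta_t\le q^{-\tau}\qquad(t\ge t_1).\tag{5.2}$$
For $2\le j\le m$, define the deadline $B_j=14d_{j-1}^2/\log q$. Note that $B_j\le q^4$.

The next two lemmas are proved in Appendix B. Part (c) of the first says that, until its deadline, stage $j$ has received almost no information from stage $j+1$.

**Lemma 5.1.** *Let $\ell=\ell_j^+$ and $\sigma_t=\Pi_t(\ell,\ell)-\Pi_t(\ell,\ell_j^-)$.*

*(a) For $t\ge1$, $\sigma_t\ge c\,\omega_t\min\{1,1/u_t\}$.*

*(b) For $t\ge t_1$, $\Pi_t(\ell,\ell_j^-)\ge c\,\omega_t/u_t$.*

*(c) If $1<j<m$, $t\ge1$ and $B(t)\le B_j$, then $\Pi_t(\ell,\ell_{j+1}^+)+\Pi_t(\ell,\ell_{j+1}^-)\le2\varepsilon^2\omega_t$.*

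Let $\mathcal I$ consist of all agent–coordinate pairs $(n,i)$ with $i$ even, together with the pairs $(\ell_j^\pm,2j-1)$. Let $w(t)$ be the restriction of $z(t)$ to $\mathcal I$, with the signs of the entries $(\ell_j^-,2j-1)$ reversed.

**Lemma 5.2.** *For a suitable constant $h$, we have $w(t+1)=\Phi_tw(t)$ for all $t\ge0$, where $\Phi_t$ is entrywise nonnegative. Moreover:*

*(a) For even $i$, the block of $\Phi_t$ on coordinate $i$ is $W_t-\operatorname{diag}_n(\psi_{n,i}(t))$, where $\psi_{n,i}(t)\le C(\alpha_t+\beta_t)$. If $i\in\{0,2m\}$, then $\psi_{n,i}(t)\le\min\{1/2,C\alpha_t\}$. For the other $i$, $\psi_{n,i}$ vanishes on the backbone.*

*(b) For $t\ge t_1$ with $B(t)\le q^4$, the entry of $\Phi_t$ leading from $(\ell_j^+,2j-2)$ to $(\ell_j^+,2j)$ is at least $N^{-C}\beta_t$. If also $1<j<m$ and $B(t)\le B_j$, this entry is at least $cq^9\beta_t$.*

We now follow the error through the stages.

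**Lemma 5.3.** *There is $T\le N^C$ such that, for all $t\ge T$,*
$$\sum_nz_{n,2m}(t)\ge N^{-C}q^{m-2}\,t^{-C}.$$

*Proof.* Since $w(0)\ge0$ and $\Phi_t\ge0$, every entry of $w(t)$ is a sum of nonnegative weights of paths in $\mathcal I$. We may discard any of these paths.

Divide $[t_1,\infty)$ into consecutive *windows*, each a minimal interval with $\sum\beta_r\ge1$. A window advances $B$ by at most $2$. By (5.2) and Lemma 5.2(a), a step that stays at a state with even coordinate has weight at least $1-C\beta_r$. All such steps within one window together cost at most a constant factor.

We construct window boundaries $t_1<\dots<t_m$ and bound $V_j=z_{a_j,2j-2}(t_j)$ from below.

*Start.* Taking row sums of the block on coordinate $0$ gives
$$V_1\ge\prod_{r<t_1}\big(1-\min\{1/2,C\alpha_r\}\big)\ge N^{-C}.$$

*Conversion.* Suppose that the entry in Lemma 5.2(b) is at least $g_j\beta_r$ throughout the window beginning at $t_j$. In this window, follow the route
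$$(a_j,2j-2)\to(\ell_j^+,2j-2)\to(\ell_j^+,2j)\to(a_j,2j)\to(a_j+1,2j).$$
The sum of $\beta_{r_1}\beta_{r_2}\beta_{r_3}\beta_{r_4}$ over the increasing choices of four jump times is at least $(1-3/32)^4/24$. At the end of the window, therefore,
$$z_{a_j+1,2j}\ge c\,g_jV_j.\tag{5.3}$$

*Transport.* Let $j<m$ and $d=d_j$, and consider the next $K=\lceil6d^2/\log q\rceil\le q^4$ windows. Between $a_j$ and $a_{j+1}$, the path weights in coordinate $2j$ are the probabilities of a walk $X$ on $\{0,\dots,d\}$. The walk starts at $1$, moves to each neighbor with probability $\beta_r$, and is stopped at $0$ and $d$. Let $\pi$ be the probability that it reaches $d$ within the $K$ windows.

Put $\mu=(\log q)/d$ and $\mu'=2\cosh\mu-2\ge\mu^2$. Up to stopping, $\sinh(\mu X)/\prod_r(1+\mu'\beta_r)$ is a martingale, the product being over the elapsed steps. The product over all $K$ windows is at least $e^{\mu^2K/2}\ge q^3$. Optional stopping gives
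$$\pi+q^{-3}\ge\frac{\sinh\mu}{\sinh(\mu d)}\ge\frac{2\mu}q\ge2q^{-3}.$$
Thus one of the $K$ windows contains arrival probability at least $q^{-7}$. Let $t_{j+1}$ be its end, and let the paths arriving in it wait at $a_{j+1}$ until then. We obtain
$$V_{j+1}\ge c\,q^{-7}g_jV_j,\qquad B(t_{j+1})\le B(t_j)+\frac{12d_j^2}{\log q}+4.\tag{5.4}$$

*Iteration.* Since $B(t_1)\le Cq$ and $d_{j+1}=400d_j$, summing the second inequality gives $B(t_j)+2\le B_j$ for $j\ge2$. Every conversion therefore meets its deadline. For $1<j<m$ we may take $g_j=cq^9$, so that $V_{j+1}\ge qV_j$. For $j=1,m$ we take $g_j=N^{-C}$.

Let $T$ be the end of the last conversion window. Then $u_T\le q^4$, so $T\le N^C$, and (5.3) gives $z_{a_m+1,2m}(T)\ge N^{-C}q^{m-2}$. Finally, the column sums of the block on coordinate $2m$ are at least $1-\min\{1/2,C\alpha_t\}$. From time $T$ to time $t$, the sum $\sum_nz_{n,2m}$ thus retains at least a fraction $t^{-C}$ of its value. ∎

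## 6. Proofs of Main Results

**Proof of Theorem 3.1.** We have $q^{m-2}\ge N^{c_1\log N}$ for a constant $c_1>0$. By Lemma 5.3, if $c$ is small enough, then
$$\Big\|\frac1N\sum_nz_n(t)\Big\|\ge2N^{c\log N}\qquad\text{for }N^C\le t\le N^{c\log N}.$$
The case $\nu=0$ is assertion (i). The case $\nu=\kappa$ is assertion (ii) for noiseless data, with a factor two to spare. The matrices $Q_n(t)$ and $G_n(t)$ are positive semidefinite and $\gamma_t>0$. Hence the estimates up to time $N^{c\log N}$ are continuous functions of finitely many noise values, and (ii) follows. ∎

**Proof of Theorem 3.2.** Here $\nu=0$, and $z_n(t)=x_n(t)-\theta^*$ denotes the random error. It satisfies
$$z(t+1)=A_tz(t)+\alpha_t\xi(t),\qquad \xi_n(t)=\widehat G_n(t)^{-1}H_n^TR_n^{-1}\zeta_n(t).\tag{6.1}$$

*Step 1: the learning period.* Fix a constant $C_0$ and let $T_0=\lceil N^{C_0}\rceil$. Put $k=\log(2N(T_0+1)^{1+\kappa})$, so that $k=O(\log N)$ and $2Ne^{-k}\le\gamma_t/t$ for $1\le t\le T_0$. Lemmas 4.2 and 4.3 give
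$$\|A_tz\|_{t+1}\le(1+68k/t)\|z\|_t\qquad(64k\le t\le T_0).$$
These factors have product at most $e^{Ck^2}$, and $\gamma_{T_0}\|z\|^2\le\|z\|_t^2\le2\|z\|^2$ for $t\le T_0$. For $t<64k$ we use $\|A_t\|\le1+1/\gamma_t\le Ck^\kappa$, which contributes at most $e^{Ck^2}$ in total. Consequently,
$$\|A_{t-1}\cdots A_s\|\le e^{Ck^2}\qquad(0\le s\le t\le T_0).$$
Since $\mathbb E\|\xi(t)\|^2\le N^2\gamma_t^{-2}$, equation (6.1) yields
$$\max_{t\le T_0}\mathbb E\|z(t)\|^2\le N^{C\log N},\tag{6.2}$$
where $C$ may depend on $C_0$.

*Step 2: the period after learning.* By (4.3)–(4.4),
$$\|\widehat G_n(t)-\overline\Sigma_c\|\le\frac N{\lambda t\beta_t}+\gamma_t .$$
Let $\varsigma=\min\{1-\tau,\kappa\}$. Since $\overline\Sigma_c\succeq N^{-2}I$, for $t\ge N^C$ we have
$$\|\widehat G_n(t)^{-1}\|\le2N^2,\qquad \|\widehat G_n(t)^{-1}-\overline\Sigma_c^{-1}\|\le N^Ct^{-\varsigma}.$$

Write $z_n=\bar z+\tilde z_n$, where the bar denotes the network average. Averaging (6.1) gives
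$$\bar z(t+1)=(1-\alpha_t)\bar z(t)+\alpha_te_t+\alpha_t\bar\xi(t),$$
$$e_t=\frac1N\sum_n\Big[\big(\overline\Sigma_c^{-1}-\widehat G_n(t)^{-1}\big)J_n\bar z(t)-\widehat G_n(t)^{-1}J_n\tilde z_n(t)\Big].$$
Here $\|e_t\|\le N^C(t^{-\varsigma}\|\bar z\|+\|\tilde z\|)$, and
$$\mathbb E\|\bar\xi(t)\|^2=N^{-2}\sum_n\operatorname{tr}\big(\widehat G_n^{-1}J_n\widehat G_n^{-1}\big)\le v+N^Ct^{-\varsigma}.$$
In the recursion for $\tilde z$, consensus contracts by $1-\lambda\beta_t$. The remaining drift has norm at most $N^C\alpha_t(\|\bar z\|+\|\tilde z\|)$, and the noise has second moment at most $N^C\alpha_t^2$.

Let $X_t=\mathbb E\|\bar z(t)\|^2$ and $Y_t=\mathbb E\|\tilde z(t)\|^2$. The noise is centered and independent of $z(t)$. Apply $\|f+g\|^2\le(1+\eta)\|f\|^2+(1+1/\eta)\|g\|^2$ to the two drifts, with $\eta=\alpha_t/10$ and $\eta=\lambda\beta_t$ respectively. For some $\Lambda=N^C$ and all $t\ge\Lambda$, this gives
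$$\begin{aligned}
X_{t+1}&\le(1-1.85\alpha_t+\Lambda\alpha_tt^{-\varsigma})X_t+\Lambda\alpha_tY_t+(v+\Lambda t^{-\varsigma})\alpha_t^2,\\
Y_{t+1}&\le(1-\lambda\beta_t)Y_t+\Lambda\alpha_t^2\beta_t^{-1}(X_t+Y_t)+\Lambda\alpha_t^2.
\end{aligned}\tag{6.3}$$
Put $Z_t=X_t+vY_t/(10\Lambda)$. We have $1/N\le v\le N^2$ and $\alpha_t/\beta_t\le32N^\rho t^{\tau-1}$. We can therefore fix $C_0$ so large that
$$Z_{t+1}\le(1-1.7\alpha_t)Z_t+1.2v\alpha_t^2\qquad(t\ge T_0).$$
The sequence $12v/(7t)$ is a supersolution of this recursion, so
$$Z_t\le\frac{12v}{7t}+Z_{T_0}\Big(\frac{T_0}t\Big)^{1.7}.\tag{6.4}$$
Together with (6.2), this proves the bound on $\mathcal E_{\max}$.

*Step 3: efficiency.* By (6.2) and (6.4), there is $T_1=N^{C\log N}$ such that $Z_t\le1.8v/t$ for $t\ge T_1$. At these times, (6.3) gives $Y_{t+1}\le(1-\lambda\beta_t)Y_t+N^Ct^{-2}$. Iterating from $\lceil t/2\rceil$, and enlarging the constant in $T_1$, we get
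$$Y_t\le N^C\big(e^{-\lambda t\beta_t/3}+t^{\tau-2}\big)\le\frac v{1000t}\qquad(t\ge2T_1).$$
Thus $\mathcal E(t)\le(\sqrt{X_t}+\sqrt{Y_t})^2\le2v/t$ for $t\ge2T_1$. ∎

**Proof of Proposition 3.4.** As in (4.3),
$$\mathbf s_n(t)=G_n(t)\theta^*+\frac1t\sum_{s=1}^t\sum_lP_{s,t}(n,l)H_l^TR_l^{-1}\zeta_l(s-1).$$
At the stated times, $\lambda t\beta_t\ge10N^2$. Then (4.4) gives $\Pi_t(n,l)\ge0.9/N$ and $t^{-1}\sum_sP_{s,t}(n,l)^2\le1.3/N^2$. Hence $G_n(t)\succeq0.9\Sigma_c/N$ and
$$\operatorname{Cov}\mathbf s_n(t)\preceq\frac{1.3}{N^2t}\Sigma_c\preceq\frac{1.3}{0.9Nt}G_n(t).$$
The estimate is therefore unbiased, with covariance at most $\frac{1.3}{0.9Nt}G_n(t)^{-1}\preceq\frac{1.3}{0.81t}\Sigma_c^{-1}$. ∎

## 7. Conclusion

Learning the gains of $\mathcal{ADLE}$ has no cost in asymptotic covariance, but in the calibrated scheme its worst-case cost in time and in peak error is $N^{\Theta(\log N)}$. Exchanging information vectors reduces the time to a polynomial. Our lower-bound constants are very small, so the result concerns scaling and does not predict behavior at moderate $N$.

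Several questions remain. Theorem 3.2 does not cover random links or estimated covariances, and Theorem 3.1(ii) requires a noise bound that depends on $N$. Our construction also uses order $\log N$ parameters, and we do not know whether the transient is polynomial for each fixed $M$.

## Appendix A. Proofs in Section 4

**Proof of Lemma 4.1.** For nonnegative vectors $f,g$, with functions applied entrywise, define
$$\operatorname{Ent}(f,g)=\big\langle f,\;W(g\log g)-(Wg)\log(Wg)\big\rangle .$$
Fix an index $i$ and put $\mu=(Wg)_i$. The inequality $s\log s-s+1\ge(\sqrt s-1)^2$ gives
$$\big(W(g\log g)\big)_i-\mu\log\mu\ge\sum_jW_{ij}(\sqrt{g_j}-\sqrt\mu)^2\ge\frac12\sum_{j\ne i}W_{ij}(\sqrt{g_j}-\sqrt{g_i})^2 .$$
The last step uses $(s-s')^2\le2s^2+2s'^2$ and $1-W_{ii}\le W_{ii}$. Multiplying by $f_i$ and summing,
$$\sum_{i<j}W_{ij}(f_i+f_j)(\sqrt{g_i}-\sqrt{g_j})^2\le2\operatorname{Ent}(f,g).$$
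Factoring differences of squares and using the arithmetic–geometric mean inequality,
$$|(f_i-f_j)(g_i-g_j)|\le(f_i+f_j)(\sqrt{g_i}-\sqrt{g_j})^2+(g_i+g_j)(\sqrt{f_i}-\sqrt{f_j})^2 .$$
Since $\langle f,(I-W)g\rangle=\sum_{i<j}W_{ij}(f_i-f_j)(g_i-g_j)$, we obtain
$$|\langle f,(W-I)g\rangle|\le2\operatorname{Ent}(f,g)+2\operatorname{Ent}(g,f).\tag{A.1a}$$

Let $f^r=W^r(\cdot,x)$, $g^r=W^{m-r}(\cdot,y)$ and $p=W^m(x,y)$. Apply (A.1a) to $(f^{r-1},g^r)$ for $r=1,\dots,m$. The left side always equals $|p-W^{m-1}(x,y)|$. By symmetry of $W$,
$$\operatorname{Ent}(f^{r-1},g^r)=\langle f^r,g^r\log g^r\rangle-\langle f^{r-1},g^{r-1}\log g^{r-1}\rangle .$$
These terms telescope to $p\log(1/p)$. The terms $\operatorname{Ent}(g^r,f^{r-1})$ telescope to the same value. Summing over $r$ proves the lemma. ∎

**Proof of Lemma 4.2.** Lemma 4.1 and the inequality $p\log(1/p)\le kp+e^{-k}$ give
$$(m+1-4k)(W^{m+1}-W^m)\le4kW^m+4e^{-k}.$$
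Hence
$$W^{m+1}-W^m\le\frac8m\big(kW^m+e^{-k}\big)\qquad(m\ge8k).\tag{A.2a}$$
Write $P_s=P_{s,t}$ and $s_0=\lceil t/2\rceil$. We treat the old and the recent terms of (4.3) separately.

Let $W=I-\beta'_{s_0}L$. For $s_0\le r<t$, the matrix $I-\beta_r'L$ is a convex combination of $I$ and $W$, with weight $\beta'_r/\beta'_{s_0}\ge s_0/r\ge1/2$ on $W$. Thus $P_{s_0}=\mathbb E\,W^S$, where $S$ is a sum of $\lfloor t/2\rfloor$ independent Bernoulli variables with means at least $1/2$. Hoeffding's inequality gives $\mathbb P(S<t/8)\le e^{-t/32}\le e^{-k}$. By (A.2a),
$$-\beta'_{s_0}LP_{s_0}=\mathbb E\big[W^{S+1}-W^S\big]\le\frac{64k}tP_{s_0}+2e^{-k}.$$
For $s\le s_0$, the matrix $P_s$ is $P_{s_0}$ times a doubly stochastic matrix. Since $\beta_t\le\beta'_{s_0}$ and the right side above is nonnegative,
$$-\beta_tLP_s\le\frac{64k}tP_s+2e^{-k}\qquad(s\le s_0).\tag{A.2b}$$

For the recent terms, use the cutoff $\chi_s=\min\{1,(s-1)/s_0\}$ and the function
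$$\varphi(s)=\min\{1,s/s_0\}\,s\,(s+1)^{\tau-1}(t+1)^{-\tau},\qquad 0\le s\le t .$$
Then $\varphi(0)=0$, and $\varphi(s-1)=\chi_s\beta_t/\beta'_{s-1}$ for integers $s\ge2$. Also $\varphi'(s)\le2\varphi(s)/s\le2/s_0\le4/t$ almost everywhere. Since $-\beta'_{s-1}LP_s=P_{s-1}-P_s$, summation by parts gives
$$-\beta_t\sum_{s=1}^t\chi_sLP_s=\sum_{s=1}^{t-1}\big(\varphi(s)-\varphi(s-1)\big)P_s-\varphi(t-1)P_t\le\frac4t\sum_{s=1}^tP_s .$$
The complementary weights $1-\chi_s$ vanish for $s>s_0$. Adding (A.2b) with these weights and dividing by $t$ yields
$$-\beta_tL\Pi_t\le\frac{68k}t\Pi_t+2e^{-k}.$$
Multiply entry $(n,l)$ by $J_l$, sum over $l$, and use $0\preceq J_l\preceq I$. ∎

**Proof of Lemma 4.3.** Fix $n$, and let $\langle\cdot,\cdot\rangle$ and $|\cdot|$ be the inner product and norm defined by $\widehat G_n=\widehat G_n(t)$. The operator $F=\alpha_t\widehat G_n^{-1}J_n$ is self-adjoint for this inner product. Its spectrum lies in $[0,1]$, because $G_n(t)\succeq J_n/t$ by (4.3).

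Write $z_n^+=(A_tz)_n=(I-F)z_n+f$, where $f=\beta_t\sum_{l\in\Omega_n}(z_l-z_n)$. Then
$$\langle z_n^+,(I+F)z_n^+\rangle=\langle z_n,(I-F)(I-F^2)z_n\rangle+2\langle f,(I-F^2)z_n\rangle+\langle f,(I+F)f\rangle .$$
The first term is at most $|z_n|^2-\langle z_n,Fz_n\rangle$. Moreover, $-2\langle f,F^2z_n\rangle\le|f|^2+\langle z_n,Fz_n\rangle$. The whole expression is therefore at most $|z_n|^2+2\langle f,z_n\rangle+3|f|^2$. Next,
$$2\langle f,z_n\rangle=\beta_t\sum_{l\in\Omega_n}\big(|z_l|^2-|z_n|^2-|z_l-z_n|^2\big),\qquad |f|^2\le\beta_t^2d_{\max}\sum_{l\in\Omega_n}|z_l-z_n|^2 .$$
Since $3\beta_td_{\max}\le1$, it follows that
$$(z_n^+)^T(\widehat G_n+\alpha_tJ_n)z_n^+\le\sum_lW_t(n,l)\,z_l^T\widehat G_nz_l .$$
By the symmetry of $W_t$ and the hypothesis, the right sides sum over $n$ to at most $(1+\eta)\|z\|_t^2$. Finally, (4.1), the hypothesis and $\gamma_{t+1}\le\gamma_t$ give $\widehat G_n(t+1)\preceq(1+\eta)(\widehat G_n+\alpha_tJ_n)$. Hence $\|z^+\|_{t+1}^2\le(1+\eta)^2\|z\|_t^2$. ∎

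## Appendix B. Proofs in Section 5

**Proof of Lemma 5.1.** For $t/2\le s\le r\le t$ we have $s^\nu\ge c\,\omega_t$ and $\beta_t\le\beta_r'\le4\beta_t$.

(a) The difference of the indicators of $\ell_j^+$ and $\ell_j^-$ is an eigenvector of $L$ with eigenvalue $1$. Therefore
$$\sigma_t=\frac1t\sum_{s=1}^ts^\nu\prod_{r=s}^{t-1}(1-\beta_r').$$
Each summand with $t-s\le\min\{t/2,1/\beta_t\}$ is at least $c\,\omega_t$, which proves (a).

(b) Keep the terms of $\Pi_t$ with $1/\beta_t\le t-s\le2/\beta_t$. There are at least $1/(2\beta_t)$ of them, and they have $s\ge t/2$ because $u_t\ge4$. The paths $\ell_j^+\to a_j\to\ell_j^-$ give
$$P_{s,t}(\ell_j^+,\ell_j^-)\ge\binom{t-s}2\beta_t^2(1-16\beta_t)^{t-s}\ge c .$$

(c) Let $\operatorname{pos}(n)$ be the backbone position of $n$, where a leaf has the position of its neighbor. Put $\mu=43(\log q)/d_j\le1$ and $f(n)=\cosh(\mu(\operatorname{pos}(n)-a_j))$. Then
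$$-Lf\le(2\cosh\mu-2)f\le2\mu^2f .$$
The first inequality is an equality inside the backbone. At its ends a nonnegative term is missing from the left side, and at the attached leaves the left side is zero.

Since $\sum_{r<t}\beta_r'\le2B(t)$ and $4\cdot43^2\cdot14<400^2$,
$$(P_{s,t}f)(\ell)\le e^{4\mu^2B_j}\le q .$$
At $\ell_{j+1}^\pm$ we have $f\ge q^{43}/2$. Thus $P_{s,t}(\ell,\cdot)$ gives these two leaves total mass at most $2q^{-42}=2\varepsilon^2$. Averaging over $s$, with $s^\nu\le\omega_t$, proves (c). ∎

**Proof of Lemma 5.2.** *Symmetry.* Exchange the agents $\ell_j^+$ and $\ell_j^-$, and reverse the sign of coordinate $2j-1$ at every agent. This preserves the graph, the model and the initial condition, and hence the solution of (4.1)–(4.2). Coordinate $2j-1$ of $z(t)$ therefore vanishes away from $\ell_j^\pm$. So $z(t)$ is supported on $\mathcal I$, and we take $\Phi_t$ to be the principal submatrix of $A_t$ on $\mathcal I$, with the stated sign changes.

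*Off-diagonal entries.* The consensus entries within $\mathcal I$ join states with even coordinate and equal $\beta_t$. For $n\ne\ell_j^\pm$ we have $\Pi_t(n,\ell_j^+)=\Pi_t(n,\ell_j^-)$. Since $J_{\ell_j^+}+J_{\ell_j^-}$ is diagonal, $\widehat G_n^{-1}J_n$ is diagonal on the backbone. For the same reason, at $\ell=\ell_j^+$ and for $t\ge1$,
$$\widehat G_\ell=D+\sigma_tJ_\ell,\qquad D\text{ diagonal},\qquad D\succeq\gamma_tI+\Pi_t(\ell,\ell_j^-)\big(J_{\ell_j^+}+J_{\ell_j^-}\big).\tag{B.1}$$
Thus $\widehat G_\ell$ is positive definite with nonpositive off-diagonal entries. Such a matrix has an entrywise nonnegative inverse, by the Neumann series. The identity
$$-\widehat G_\ell^{-1}J_\ell=\sigma_t^{-1}\big(\widehat G_\ell^{-1}D-I\big)\tag{B.2}$$
shows that the off-diagonal entries of the update at $\ell$ are nonnegative. This also holds at $t=0$, when $\widehat G_\ell=I$. After the sign change, the update at $\ell_j^-$ is identical to that at $\ell_j^+$.

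*Diagonal entries.* For any coordinate $i$, put $\psi_{n,i}(t)=\alpha_t\omega_t(\widehat G_n^{-1}J_n)_{ii}$. The sign pattern just established gives $(\widehat G_n^{-1}J_n)_{ii}\le(\widehat G_n^{-1})_{ii}(J_n)_{ii}$. By (4.3) and (5.1), $\widehat G_n\succeq\frac14\operatorname{diag}\widehat G_n$. Hence
$$\psi_{n,i}(t)\le\frac{4\alpha_t\omega_t(J_n)_{ii}}{(\widehat G_n)_{ii}}\le8h(t+1)^{2\kappa}.\tag{B.3}$$
For $t\ge1$ there are three cases.

- If $i\in\{0,2m\}$, all agents have the same $(J_n)_{ii}$. Then $(\widehat G_n)_{ii}\ge c\,\omega_t(J_n)_{ii}$, so $\psi_{n,i}\le C\alpha_t$.
- For the other coordinates, $\psi_{n,i}=0$ on the backbone.
- At a leaf $\ell_j^\pm$, (B.1) and Lemma 5.1(a) give $\psi_{n,i}\le4\alpha_t\omega_t/\sigma_t\le C(\alpha_t+\beta_t)$.

These constants do not depend on $h$. Choose a constant $t_0$ such that the bounds are at most $1/2$ for $t\ge t_0$ and both values of $\nu$. Then choose $h$ so that $8h(t_0+1)^{2\kappa}\le1/2$. By (B.3), $\psi_{n,i}(t)\le1/2$ for all $t\ge0$. Every diagonal entry of $\Phi_t$ is now at least $1-\frac18-\frac12>0$. This proves nonnegativity and (a).

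*The conversion entry.* Let $i=2j-2$ and $t\ge t_1$. Apply the cofactor formula and Hadamard's determinant inequality to the $3\times3$ block of $\widehat G=\widehat G_\ell$. By (B.2), the entry in (b) equals
$$\frac{\alpha_t\omega_t}{\sigma_t}(\widehat G^{-1})_{i+2,i}D_{ii}\ \ge\ \frac{\alpha_t\omega_t\sigma_th^2p_j\varepsilon_jD_{ii}}{\widehat G_{ii}\,\widehat G_{i+1,i+1}\,\widehat G_{i+2,i+2}} .$$
All diagonal entries of $\widehat G$ are at most $2\omega_t$, and $\alpha_t\ge\beta_t/(2u_t)$. Lemma 5.1(a),(b) and (B.1) give $\sigma_t\ge c\,\omega_t/u_t$ and $D_{ii}\ge c\,p_j^2\omega_t/u_t$. The entry is therefore at least
$$c\,\beta_t\,\frac{p_j^3\varepsilon_j}{u_t^3}\cdot\frac{\omega_t}{\widehat G_{2j,2j}} .\tag{B.4}$$
When $B(t)\le q^4$, this is at least $N^{-C}\beta_t$.

Suppose also that $1<j<m$ and $B(t)\le B_j$. Only the leaves of stages $j$ and $j+1$ observe coordinate $2j$, with diagonal entries $2h\varepsilon^2$ and $2h$ respectively. Lemma 5.1(c) and (5.2) give $\widehat G_{2j,2j}\le4\varepsilon^2\omega_t$. Then (B.4) is at least $c\,\beta_tq^{-12}\varepsilon^{-1}=cq^9\beta_t$. ∎
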